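# Reinforcement Learning with Latent History-Dependent Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a logistic Dynamic Contextual MDP (DCMDP), a context is drawn at each step from a softmax of aggregated history features and is then shown to the agent. We prove that sample-efficient learning requires neither the softmax nor access to the context. Fix any real-analytic link from a bounded aggregate of fixed dimension to context probabilities, for example a neural network with unknown weights. Then polynomially many episodes suffice to learn the trajectory distribution of every policy, even if contexts are never observed. No revealing, separation, invertibility or mixing condition is needed. For the logistic link with $M+1$ hidden contexts, we obtain the rate $\tilde{\mathcal O}(\epsilon^{-2})$ with a polynomial factor of degree $\mathcal O(M^3)$, and show that degree $\Omega(M)$ is necessary. The proof rests on a rigidity theorem, which extrapolates from histories spliced out of a constant number of segments to histories with any number of segments. For smooth scalar links we give an exact characterization: a nonconstant link is polynomially learnable if and only if it has no flat point.

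## 1. Introduction

A reinforcement learning (RL) agent that interacts with a person changes that person a little with every action. In a recommender system, hundreds of small effects add up to trust, fatigue or boredom, and these determine how the next recommendation is received. There are exponentially many histories, so efficient learning is possible only if their influence has some structure.

Tennenholtz et al. (2023) proposed *aggregation* as that structure. In their logistic DCMDP, unknown features of past steps are summed, and a softmax of the sum selects the current context. Their regret bounds are polynomial in the horizon when the softmax is not saturated. The analysis, however, uses two further properties: the context is reported after every step, and the link from the sum to the context is logistic. Together, these turn feature estimation into logistic regression. Neither property is natural in the motivating applications. A system sees clicks and ratings, not moods, and a user's response to accumulated exposure need not even be monotone. In their closing discussion, the same authors suggest that richer function classes over history tend to forfeit sample efficiency.

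Removing the two properties creates an exploration problem. The environment may give no feedback for an entire episode, and its final feedback may be almost constant over all histories that the agent is likely to try. This is the shape of a combination lock, which makes general partially observable MDPs (POMDPs) exponentially hard (Krishnamurthy et al., 2016). Most positive results for POMDPs rule it out by assumption.

We show that **aggregation followed by an analytic link cannot hide such a lock**. Our agent keeps a library of policies and runs episodes that switch between them a constant number of times. We prove that a model which predicts these *spliced* episodes must predict the episodes of every policy.

We make three contributions. (1) We prove polynomial sample complexity for every fixed analytic link, with unobserved contexts and unknown link parameters, recurrence, features and transitions (Theorem 4.1). (2) For the logistic link we give an explicit bound, with optimal dependence on the accuracy up to logarithms (Theorem 4.2). (3) We characterize the learnable smooth scalar links, and prove that bounded link complexity, observable features and input-independent forgetting are each needed (Theorems 6.1 and 6.2). All of our guarantees are statistical; we do not claim computational efficiency.

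## 2. Latent Dynamic Contextual MDPs

Let $\mathcal S,\mathcal A,\mathcal Y$ be finite state, action and observation spaces of sizes $S,A,Y$. Let $\mathcal X=[M+1]$ be the context space and $H$ the horizon. An observation is a pair consisting of a feedback signal and the next state, so $S\le Y$. We assume $H,A,Y\ge2$ and a fixed initial state $s_1$. A history is any sequence
$$\tau_h=(a_1,y_1,\dots,a_{h-1},y_{h-1})\in\mathcal H_h=(\mathcal A\times\mathcal Y)^{h-1},$$
and it determines $s_1,\dots,s_h$. Rewards $r_h(s_h,a_h,y_h)\in[0,1]$ are known functions. Unknown mean rewards are modeled by putting a reward bit in the feedback.

A *link* is a continuously differentiable map $g:\Xi\times\Omega\to\Delta_{\mathcal X}$ with positive coordinates. Here $\Xi$ is a compact box of link parameters and $\Omega\subset\mathbb R^m$ is a compact box.

**Definition 2.1 (Latent DCMDP).** A latent DCMDP $\theta$ with link $g$ consists of an initial statistic $\sigma_1$, matrices $\Lambda_h$ with $\|\Lambda_h\|_2\le1$, features $f_h(s,a,y)\in\mathbb R^m$, link parameters $\xi_h(s,a)\in\Xi$, and kernels $P_h(\cdot|s,a,x)\in\Delta_{\mathcal Y}$. After action $a_h$,
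$$x_h\sim g(\xi_h(s_h,a_h),\sigma_h),\qquad y_h\sim P_h(\cdot|s_h,a_h,x_h),\qquad \sigma_{h+1}=\Lambda_h\sigma_h+f_h(s_h,a_h,y_h).$$
The agent observes only $y_h$. We require that the statistic $\sigma_h=\sigma_\theta(\tau_h)$ lie in $\Omega$ for all $h\le H$ and $\tau_h\in\mathcal H_h$.

The link is known, and everything in $\theta$ is unknown. We denote the set of all such models by $\Theta$ and the true model by $\theta^*$. The bound on $\sigma_h$ does not limit the length of memory: an average over the entire episode satisfies it.

We write $p_\theta(y|\tau_h,a)$ for the probability of the next observation, and $\mathbb P^\pi_\theta$ for the law of the observed trajectory under a history-dependent policy $\pi$. A model $\hat\theta$ is *$\epsilon$-accurate* if
$$\sup_\pi \mathrm{TV}(\mathbb P^\pi_{\hat\theta},\mathbb P^\pi_{\theta^*})\le\epsilon .$$
Planning in such a model gives a $2H\epsilon$-optimal policy for every reward function. A link is *polynomially learnable* if there are a constant $c$ and an algorithm that, for all problem sizes, all $\theta^*$ and all $\epsilon,\delta\in(0,1/2]$, returns an $\epsilon$-accurate model with probability at least $1-\delta$ from $(HAY/\epsilon)^c\log(1/\delta)$ episodes.

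### 2.1. Latent Logistic DCMDPs

Our first example is the logistic link. It has no parameter $\xi$, its domain is $\Omega=[-B,B]^M$ with $B\ge1$, and
$$g_x(\sigma)=\frac{e^{\sigma_x}}{\sum_{x'=1}^{M+1}e^{\sigma_{x'}}},\qquad \sigma_{M+1}:=0 .$$
Taking $\Lambda_h=\alpha I$ and including $x_h$ in $y_h$ recovers the model of Tennenholtz et al. (2023), with the temperature absorbed into the features. The quantity $e^B$ plays the role of their saturation constant $\kappa$.

Hiding the context changes this problem substantially. Label the contexts $0,\dots,M$ and give context $x$ the logit $\log\binom Mx+xv$. The context is then binomial, and its law moves at first order in $v$. If the feedback depends only on its parity, the agent sees a signal proportional to $\tanh^M(v/2)$. Thus a history can have a large effect at $v=1$ and almost none near $v=0$, although the softmax is nowhere saturated.

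## 3. Analytic DCMDPs

The signal in this example vanishes to high order, but not to infinite order. Analyticity guarantees this in general.

**Definition 3.1 (Analytic DCMDP).** A link is *analytic* if it extends to a real-analytic function on a neighborhood of $\Xi\times\Omega$. An analytic DCMDP is a latent DCMDP with an analytic link.

The link need not be monotone or injective, and the kernels $P_h$ are arbitrary. In particular, different contexts may produce identical observations for any number of steps.

**Neural Users in Recommenders.** Take a fixed feedforward architecture with analytic activations, such as tanh, softplus or GELU, and a softmax output. Let its weights range over a box $\Xi$. The resulting user is an unknown linear recurrence followed by an unknown network, with separate weights for each $(h,s,a)$.

Attention pooling with a fixed number of heads and fixed queries is also covered. For bounded scores $k_j(s,a,y)$ and values $v_j(s,a,y)$, let $\sigma_h$ be the running average of the pairs $(e^{k_j},e^{k_j}v_j)$, which corresponds to $\Lambda_h=\frac h{h+1}I$. The output of each head is a ratio of two coordinates of $\sigma_h$, with a denominator bounded away from zero.

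## 4. Splicing Methods for Latent DCMDPs

We now describe *Latent Dynamic Context Splicing* (LDC-Splice, Algorithm 1). Its outer loop and its use of concatenated policies follow the algorithm of Kwon et al. (2024) for latent MDPs.

A *$U$-state controller* is a deterministic policy with a memory in $[U]$. It is given by an initial memory and, for each step, an action map $[U]\to\mathcal A$ and an update map $[U]\times\mathcal Y\to[U]$. Let $\Pi_U$ be the set of these controllers. A *restart* is a controller together with a memory value, and it can be launched at any step. A *library* $\mathcal L$ is a finite set of restarts.

Fix a depth $D$. A *splice* $\chi$ of $\mathcal L$ to step $h$ consists of times $1=t_0<\dots<t_q=h$ with $q\le D$, and restarts $\psi_1,\dots,\psi_q\in\mathcal L$. It runs $\psi_j$ during steps $t_{j-1},\dots,t_j-1$. A nonempty library has at most $(H|\mathcal L|)^D$ splices to each step.

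A *query* is a tuple $(h,\chi,a,y)$, where $\chi$ is a splice to step $h$. To run it, the agent follows $\chi$, plays $a$ at step $h$, and records $\tau_h$ and $\mathbb 1\{y_h=y\}$. Let $\mathcal Q_k$ be the set of queries built from the library of round $k$. Let $\mathrm{Loss}_k(\theta)$ be the average of $(p_\theta(y|\tau_h,a)-\mathbb 1\{y_h=y\})^2$ over that round's episodes. The disagreement of a confidence set $\Theta_k$ is
$$\mathrm{Dis}_k(\pi)=\sup_{\theta,\theta'\in\Theta_k}\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'}).$$

> **Algorithm 1: LDC-Splice**
> 1. **require:** $D,U,K,N,\gamma$ (Appendix B.1)
> 2. **init:** $\Theta_0\leftarrow\Theta$, $\mathcal L_0\leftarrow\emptyset$
> 3. **for** $k=1,\dots,K$ **do**
> 4. &emsp; $\pi_k\in\arg\max_{\pi\in\Pi_U}\mathrm{Dis}_{k-1}(\pi)$
> 5. &emsp; $\mathcal L_k\leftarrow\mathcal L_{k-1}\cup\{\text{the }U\text{ restarts of }\pi_k\}$
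> 6. &emsp; Run $N$ independent uniform queries from $\mathcal Q_k$
> 7. &emsp; $\Theta_k\leftarrow\{\theta\in\Theta_{k-1}:\mathrm{Loss}_k(\theta)\le\inf_\Theta\mathrm{Loss}_k+\gamma\}$
> 8. **return** any $\hat\theta\in\Theta_K$ (an arbitrary model if some $\Theta_k$ is empty)

Our main result is the following guarantee.

**Theorem 4.1.** *Every analytic link is polynomially learnable. Specifically, there are constants $D$ and $c$, depending only on the link, such that with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-accurate model after at most*
$$(HAY/\epsilon)^{c}\log(1/\delta)$$
*episodes.*

The constant $c$ comes from finiteness theorems of real-analytic geometry and is not explicit. For the logistic link, an algebraic identity gives a sharper result.

**Theorem 4.2.** *For the logistic link, with probability at least $1-\delta$, Algorithm 1 with $D=2(M+1)^2-1$ returns an $\epsilon$-accurate model after at most*
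$$\frac{(HAYMe^{B})^{\mathcal O(M^3)}}{\epsilon^{2}}\,\log^{\mathcal O(M^2)}(2/\epsilon)\,\log(1/\delta)$$
*episodes, where the implied constants are absolute.*

Both theorems are proved in Appendix B. The factor $\epsilon^{-2}$ is already needed to estimate a single coin. The next section explains why a depth independent of $H$ is enough.

## 5. Extrapolating from Spliced Histories

A policy can combine $H$ pieces of behavior that were never tried together, whereas the data combine only $D$. Closing this gap involves two problems. The first is deterministic: a model might fit all short combinations and fail on a long one. The second is probabilistic: splicing changes the hidden statistic, and with it the dynamics of later segments.

### 5.1. Rigidity of Links

Consider nodes $1,\dots,h$ with an edge $(i,j)$ for every $i<j$. A *path* $p$ is an increasing sequence of nodes from $1$ to $h$, and $|p|$ is its number of edges. The *full path* $p^\circ$ visits every node. A *path system* in a set $\Omega'$ is a map
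$$v(p)=v_0+\sum_{(i,j)\in p}v_{ij}$$
all of whose values lie in $\Omega'$. In our application, the full path is a target history, and the edge $(i,j)$ is a library segment that can replace steps $i,\dots,j-1$ of that history.

A *residual* is a function on $\Omega\times\Omega$ of the form
$$F(\sigma,\sigma')=\sum_x\mu'_x\,g_x(\xi',\sigma')-\sum_x\mu_x\,g_x(\xi,\sigma),$$
with $\mu,\mu'\in[0,1]^{M+1}$ and $\xi,\xi'\in\Xi$. It is the difference between the predictions of two models, and $|F|\le1$.

**Definition 5.1 (Rigidity).** A link is *$(D,C,w,\epsilon)$-rigid* if
$$|F(v(p^\circ))|\le\epsilon+C\max_{|p|\le D}|F(v(p))|$$
for every residual $F$ and every path system $v$ in $\Omega\times\Omega$ that has at most $H$ nodes and whose first component has range of diameter at most $w$.

**Lemma 5.2 (Logistic Rigidity).** *Let $M_2=(M+1)^2$. The logistic link is $(2M_2-1,\,C,\,\infty,\,0)$-rigid with $C=M_2e^{2B}(3He^{4B})^{M_2}$.*

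The proof (Appendix D.1) clears denominators and removes one exponential at a time, at a cost of two edges each. General links admit no such elimination, and the next result is the core of the paper.

**Theorem 5.3 (Analytic Rigidity).** *For every analytic link there are constants $D,c$ such that the link is $(D,(H/\epsilon)^c,\infty,\epsilon)$-rigid for all $H\ge2$ and $\epsilon\in(0,1/2]$.*

The proof (Appendices D.2–D.4) divides time into intervals and considers two cases. In the first, many disjoint intervals can each move the statistic in every direction. Short paths then generate a sum of simplices, and we show that an analytic function which is small on such a set is small at the target. In the second, time is covered by a few intervals, each of which moves the statistic only near a hyperplane. We then induct on the dimension.

### 5.2. A Splicing Inequality

To control the dynamics of a splice, we round the true statistic. This construction is used only in the analysis. Let $R\ge1$ bound the norms of points of $\Xi$ and $\Omega$, and let $\ell\ge1$ be a Lipschitz constant of every $\log g_x$.

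**Lemma 5.4 (Rounded Model).** *For $0<w\le1/(2\ell H)$, histories can be given labels $u(\tau_h)$, with at most $U_w=S\lceil5RH\sqrt m/w\rceil^m$ labels per step, such that:*

1. *The next label is determined by the step, the current label, the action and the observation.*
2. *Histories of equal length and label have the same state, and their true statistics are within distance $w$.*
3. *There is a kernel $\bar p_h(y|u,a)$ whose trajectory laws satisfy $\frac12\mathbb P^\pi_{\theta^*}\le\bar{\mathbb P}^\pi\le2\mathbb P^\pi_{\theta^*}$ for every $\pi$.*

The *type* of the segment of a history between steps $i<j$ is $(i,u_i,j,u_j)$ if $j\ge i+2$, and $(i,u_i,a_i,y_i)$ if $j=i+1$. There are at most $Z_w=H^2U_w^2AY$ types.

For a type $\omega$, let $c_\psi(\omega)$ be the probability, in the rounded model, that the restart $\psi$ produces $\omega$ when launched at the initial step and label of $\omega$. Set $c_{\mathcal L}=\max_{\psi\in\mathcal L}c_\psi$, with $c_\emptyset=0$. For a policy $\pi$, let $c_\pi(\omega)$ be the largest conditional probability that $\pi$ produces $\omega$ in the rounded model, given a history of positive probability with that initial step and label. It is zero if there is no such history. We say that $\mathcal L$ *$\zeta$-covers* $\pi$ if
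$$c_\pi(\omega)\le\max\{2c_{\mathcal L}(\omega),\zeta\}\quad\text{for every type }\omega .$$

**Lemma 5.5 (Splicing Inequality).** *Suppose that the link is $(D,C,w,\epsilon)$-rigid with $0<w\le1/(2\ell H)$, and that $\mathcal L$ $\zeta$-covers $\pi$. Fix $\theta\in\Theta$ and $h,a,y$, and let $\mathrm{err}(\tau_h)=|p_\theta(y|\tau_h,a)-p_{\theta^*}(y|\tau_h,a)|$. Then*
$$\mathbb E^\pi_{\theta^*}[\mathrm{err}]\le2\epsilon+2Z_w\zeta+2^{D+2}C\sum_\chi\mathbb E^\chi_{\theta^*}[\mathrm{err}],$$
*where $\chi$ ranges over the splices of $\mathcal L$ to step $h$.*

Both lemmas are proved in Appendix C. The library has to cover only polynomially many types, not exponentially many histories.

### 5.3. Putting the Pieces Together

We apply Lemma 5.5 twice. The coverage of a type can double only logarithmically many times, so in some round the library already covers the controller of largest disagreement. From then on, all surviving models are accurate on all of $\Pi_U$.

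The second application uses an ideal library, which contains an optimal controller for each type. This library covers every policy, and its splices belong to $\Pi_U$. Accuracy on $\Pi_U$ therefore implies accuracy on all policies. For the logistic link, this keeps $U$ independent of $\epsilon$, which is the source of the rate in Theorem 4.2.

**Proposition 5.6.** *Suppose that for every $\epsilon\in(0,1/2]$ the link is $(D,C_\epsilon,w_\epsilon,\epsilon)$-rigid, where $C_\epsilon\ge1$ and $0<w_\epsilon\le1/(2\ell H)$. With the parameters of Appendix B.1, Algorithm 1 returns an $\epsilon$-accurate model with probability at least $1-\delta$.*

## 6. Limits of Learnability

Analyticity cannot be replaced by smoothness. For one statistic and two contexts, we can locate the boundary exactly. A point is *flat* for a function if all derivatives of positive order vanish there.

**Theorem 6.1.** *Let $\Omega$ be a nondegenerate compact interval and let $\phi:\Omega\to(0,1)$ be infinitely differentiable. The link $(\phi,1-\phi)$ is polynomially learnable if and only if $\phi$ is constant or has no flat point.*

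The next theorem shows that the exponent must grow with the complexity of the link, and that two natural relaxations of Definition 2.1 are not learnable.

**Theorem 6.2.** *Let $S=1$, $Y=2$ and $H=n+1$. Consider algorithms that succeed with probability at least $2/3$ on every instance.*

1. *For the logistic link with $B=2M$ and $A=n$, finding a $(3^{-M}/8)$-optimal policy requires $\Omega_M((HA)^M)$ episodes.*
2. *If features may depend on the hidden context, finding a $\frac1{16}$-optimal policy requires $\Omega(2^H)$ episodes. This holds for the logistic link with $M=1$, $A=2$ and $e^B\le2H$.*
3. *If instead $\Lambda_h$ may depend on the action, the same exponential bound holds with $M=1$, $A=2$ and $B=1$.*

The proofs are in Appendix E. Parts 2 and 3 embed the classical combination lock. Part 2 settles the remaining way of hiding the contexts of a logistic DCMDP. Contexts may be hidden, or they may feed back into the aggregate, but allowing both is exponentially hard.

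## 7. Related Work

Tennenholtz et al. (2022; 2023) study aggregated histories with observed logistic outcomes. In that setting their regret bounds are polynomial in $M$, and they are stronger than what our theorems give. Theorem 6.2 shows that no bound of fixed degree in $H$ and $A$ survives when contexts are hidden. Minimax results for multinomial logistic MDPs (Boudart et al., 2026) likewise assume that the logistic outcome is observed.

Contextual and latent MDPs have a hidden context that stays fixed during an episode (Hallak et al., 2015; Kwon et al., 2021). The closest work is that of Kwon et al. (2024), who learn latent MDPs with a constant number of contexts and no separation. We take from them the ideas of exploring with segmented policies and of counting doublings of an unobservable coverage. Their model becomes an MDP after conditioning on the context. Ours has no such decomposition, and the rigidity theorem takes its place. A latent MDP can be written in our form with posterior log-odds as the statistic, but these are unbounded, so neither result implies the other.

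General POMDP guarantees assume revealing observations, short-term decodability or well-conditioned core tests (Liu et al., 2022; 2023; Efroni et al., 2022; Chen et al., 2023). We use their confidence-set approach but none of these conditions. Our class contains instances in which nothing informative is observed before the last step.

Eluder dimension bounds for generalized linear models require a link whose derivative is bounded away from zero (Russo & Van Roy, 2013). Huang et al. (2021) and Rajaraman et al. (2024) study nonlinear bandits in which the learner can query any point of a ball. Our polynomial lower bound is a discrete version of their burn-in arguments. Their algorithms do not apply here, since the agent can reach only a discrete set of aggregates, through unknown dynamics.

The elimination in Lemma 5.2 is related to rank concentration in identity testing (Agrawal et al., 2013). The stabilizing chain of translated zero sets in Lemma D.3 is an idea from zero estimates on group varieties (Masser & Wüstholz, 1981). Lemma D.2 is a form of equationality (Pillay & Srour, 1984), which we regard as folklore. O-minimality has also been used to bound the sample complexity of supervised learning (Karpinski & Macintyre, 1997; Kratsios et al., 2026). Here it controls extrapolation to histories that were never sampled.

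## 8. Discussion and Future Work

We showed that additive aggregation of observed history is learnable under any fixed analytic link, with no access to contexts. Logistic structure and observed contexts improve the exponent, but polynomial sample complexity does not depend on them.

Several questions remain. Algorithm 1 optimizes over nonconvex confidence sets, and we do not know a polynomial-time version. For hidden logistic contexts, the optimal degree lies between $\Omega(M)$ and $\mathcal O(M^3)$. Exploring and then committing turns Theorem 4.2 into regret of order $T^{2/3}$ over $T$ episodes, up to logarithms, and we leave $\sqrt T$ regret open. Finally, the lock of Theorem 6.2(2) emits no intermediate information. It would be interesting to find the weakest signal about the context that makes this case learnable.

---

# Appendix

Appendix A collects notation. Appendix B derives the sample complexity bounds from the results of Section 5. Those results are proved in Appendix C (splicing) and Appendix D (rigidity). Appendix E proves Theorems 6.1 and 6.2.

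## A. Additional Notations

Norms are Euclidean, and $\mathbb E^\pi$ denotes expectation under $\theta^*$. Let
$$e(\theta,\pi)=\max_{h,a,y}\mathbb E^\pi|p_\theta(y|\tau_h,a)-p_{\theta^*}(y|\tau_h,a)|.$$
Coupling the two processes until their observations first differ gives
$$\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta^*})\le\tfrac12HAY\,e(\theta,\pi).\tag{1}$$
Conversely, if $\pi$ always plays $a$ at step $h$, then
$$\mathbb E^\pi|p_\theta(y|\tau_h,a)-p_{\theta^*}(y|\tau_h,a)|\le4\,\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta^*}).\tag{2}$$
Indeed, the left side is at most the $\ell_1$ distance between the two laws of $(\tau_h,y_h)$ plus the $\ell_1$ distance between the two laws of $\tau_h$.

For a path system $v$, define the *defects*
$$d_{ij}=v_{ij}-\sum_{t=i}^{j-1}v_{t,t+1},\qquad d_{ii}=0,\qquad d(p)=\sum_{(i,j)\in p}d_{ij}.$$
Then $v(p)=v(p^\circ)+d(p)$, and unit edges $(t,t+1)$ have zero defect. Any family of vectors $d_{ij}$ that vanishes on unit edges is called a *defect system*. We also use paths across a subinterval $[a,b]$, including the empty path when $a=b$. Paths across non-overlapping intervals can be completed by unit edges to a path from $1$ to $h$ with the same total defect.

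## B. Sample Complexity Analysis of LDC-Splice

### B.1. Parameters

For $i=1,2$, write $C_i,w_i$ for $C_{\epsilon_i},w_{\epsilon_i}$, and $U_i,Z_i$ for $U_{w_i},Z_{w_i}$. Define, in this order,
$$\epsilon_1=\frac{\epsilon}{2HAY},\qquad \epsilon'=\frac{\epsilon_1}{8C_1(2HZ_1)^D},\qquad \epsilon_2=\frac{\epsilon'}{6HAY},\qquad \zeta=\frac{\epsilon_2}{Z_2},$$
$$U=U_1,\qquad K=Z_2\big(1+\lceil\log_2(1/\zeta)\rceil\big)+2,\qquad Q=HAY(HKU)^D,\qquad \gamma=\Big(\frac{\epsilon_2}{2^{D+2}C_2Q}\Big)^2 .$$
Then $|\mathcal Q_k|\le Q$ for every $k$. A model has at most
$$d_\Theta=m+Hm^2+HSA\big(Ym+\dim\Xi+(M+1)Y\big)$$
parameters. For a sufficiently large absolute constant $c_0$, we take
$$N=\Big\lceil \frac{c_0}{\gamma}\Big(d_\Theta\log\frac{d_\Theta HR\ell}{\gamma}+\log\frac K\delta\Big)\Big\rceil .$$

### B.2. Failure Events

Let $\mathcal E_k(\theta)$ be the expectation of $(p_\theta(y|\tau_h,a)-p_{\theta^*}(y|\tau_h,a))^2$ under a uniform query from $\mathcal Q_k$. Round $k$ *fails* if some $\theta\in\Theta$ satisfies
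$$\mathrm{Loss}_k(\theta)-\mathrm{Loss}_k(\theta^*)<\mathcal E_k(\theta)/2-\gamma .$$
The good event $\mathbb G$ is that no round fails.

**Lemma B.1.** *We have $\Pr(\mathbb G)\ge1-\delta$. Under $\mathbb G$, for every $k\ge1$, we have $\theta^*\in\Theta_k$ and $\mathcal E_k(\theta)\le4\gamma$ for all $\theta\in\Theta_k$.*

*Proof.* Every feature that affects a prediction has the form $\sigma_{h+1}-\Lambda_h\sigma_h$, so all relevant parameters lie in $[-2R,2R]$. Suppose two models differ by at most $\iota$ in each such parameter. Since $\|\Lambda_h\|_2\le1$, their statistics differ by at most $3HmR\iota$ on every history. Their predictions therefore differ by at most $\ell(3HmR+\sqrt{d_\Theta})\iota+\iota$. Hence $\Theta$ has a subset of log-cardinality $\mathcal O(d_\Theta\log(d_\Theta HR\ell/\gamma))$ that approximates all predictions uniformly within $\gamma/8$.

Condition on the rounds before $k$. The $N$ samples are then i.i.d. For fixed $\theta$, the loss difference on one sample lies in $[-1,1]$, has mean $\mathcal E_k(\theta)$, and has variance at most $4\mathcal E_k(\theta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/K$, its average is at least $\mathcal E_k(\theta)/2-\gamma/2$ for every $\theta$ in the finite subset. Passing to an arbitrary $\theta$ changes the average and the mean by at most $\gamma/4$ each, so the round does not fail.

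Under $\mathbb G$, we have $\mathrm{Loss}_k(\theta^*)\le\inf_\Theta\mathrm{Loss}_k+\gamma$, so $\theta^*$ survives. Every survivor has loss at most $\mathrm{Loss}_k(\theta^*)+\gamma$, which gives $\mathcal E_k(\theta)\le4\gamma$. ∎

### B.3. Accuracy – Proof of Proposition 5.6

Assume that $\mathbb G$ holds.

**Part 1: controllers.** Use the rounded model at resolution $w_2$. Call round $k$ *expanding* if some type satisfies
$$c_{\mathcal L_k}(\omega)>\max\{2c_{\mathcal L_{k-1}}(\omega),\zeta\}.$$
Coverage is nondecreasing and at most $1$, so each type causes at most $1+\log_2(1/\zeta)$ expansions. Thus some round $k\in\{2,\dots,K\}$ is not expanding.

After any history, $\pi_k$ continues as one of its restarts, so $c_{\pi_k}\le c_{\mathcal L_k}$. It follows that $\mathcal L_{k-1}$ $\zeta$-covers $\pi_k$. Let $\theta\in\Theta_{k-1}$. By Cauchy–Schwarz and Lemma B.1, the sum over splices in Lemma 5.5 is at most $Q\sqrt{\mathcal E_{k-1}(\theta)}\le2Q\sqrt\gamma$. Therefore
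$$e(\theta,\pi_k)\le2\epsilon_2+2Z_2\zeta+2^{D+2}C_2\cdot2Q\sqrt\gamma=6\epsilon_2 .$$
By (1) and the triangle inequality, $\mathrm{Dis}_{k-1}(\pi_k)\le6HAY\epsilon_2=\epsilon'$. Since $\pi_k$ maximizes disagreement and the confidence sets are nested,
$$\mathrm{Dis}_K(\pi)\le\epsilon'\quad\text{for all }\pi\in\Pi_U.\tag{3}$$

**Part 2: all policies.** Now use resolution $w_1$. The rounded model is an MDP on labels. For each type, some deterministic Markov policy of this MDP maximizes the probability of producing that type. This policy is a restart of a $U$-state controller whose memory is the current label. These restarts form a library $\mathcal L^*$ of size at most $Z_1$, which $0$-covers every policy.

A splice of $\mathcal L^*$ followed by a fixed action belongs to $\Pi_U$, because the time-dependent update maps can reset the memory at the switching times. Both $\hat\theta$ and $\theta^*$ lie in $\Theta_K$. By (2) and (3), each summand in Lemma 5.5 is at most $4\epsilon'$. Hence, for every policy $\pi$,
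$$e(\hat\theta,\pi)\le2\epsilon_1+2^{D+2}C_1(HZ_1)^D\cdot4\epsilon'=4\epsilon_1 .$$
By (1), $\hat\theta$ is $\epsilon$-accurate. ∎

### B.4. Episode Count – Proofs of Theorems 4.1 and 4.2

The algorithm uses $KN$ episodes. Note that rigidity is preserved when $w$ is decreased.

Suppose that $D$ is constant, and that $C_\epsilon$ and $1/w_\epsilon$ are at most fixed powers of $H/\epsilon$. Each quantity in Appendix B.1, other than $N$, then lies between two fixed powers of $HAY/\epsilon$. Thus $KN\le(HAY/\epsilon)^c\log(1/\delta)$. By Theorem 5.3, this applies to every analytic link with $w_\epsilon=1/(2\ell H)$, which proves Theorem 4.1.

For the logistic link, take $m=M$, $R=B\sqrt M$, $\ell=2$ and $w_\epsilon=1/(4H)$. Let $W=HAYMe^B$. By Lemma 5.2, the quantities $U_i,Z_i\le W^{\mathcal O(M)}$ and $C_i\le W^{\mathcal O(M^2)}$ do not depend on $\epsilon$. Since $D=\mathcal O(M^2)$,
$$\epsilon_2\ge\epsilon\,W^{-\mathcal O(M^3)},\qquad K\le W^{\mathcal O(M)}\log(2/\epsilon),\qquad Q\le W^{\mathcal O(M^3)}\log^D(2/\epsilon).$$
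Substituting into $\gamma$ and $N$ proves Theorem 4.2. ∎

## C. Splicing

### C.1. Rounded Model – Proof of Lemma 5.4

Let $[\cdot]$ denote rounding to a nearest point of $\frac{w}{H\sqrt m}\mathbb Z^m$, with a fixed rule for ties. Using the true parameters, set
$$\bar\sigma_1=[\sigma_1],\qquad \bar\sigma_{h+1}=[\Lambda_h\bar\sigma_h+f_h(s_h,a_h,y_h)],\qquad u(\tau_h)=(s_h,\bar\sigma_h).$$
Property 1 holds by construction. Each rounding adds an error of at most $w/(2H)$, and $\Lambda_h$ does not enlarge earlier errors. Hence $\|\bar\sigma_h-\sigma_h\|\le w/2$. This gives Property 2. It also gives $\|\bar\sigma_h\|\le2R$, and so the bound on the number of labels.

For each label that occurs at step $h$, choose a history $\tau^u$ with that label, and let $\bar p_h(y|u,a)=p_{\theta^*}(y|\tau^u,a)$. By Property 2, this changes each context probability, and hence each observation probability, by a factor in $[e^{-\ell w},e^{\ell w}]$. Over $H$ steps the factor lies in $[e^{-1/2},e^{1/2}]\subset[1/2,2]$. ∎

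### C.2. Splicing Inequality – Proof of Lemma 5.5

We work in the rounded model. Call a type *heavy* if $c_\pi(\omega)>\zeta$. The probability that $\tau_h$ has a segment whose type is not heavy is at most $Z_w\zeta$.

For each heavy type, choose $\psi_\omega\in\mathcal L$ with $c_{\psi_\omega}(\omega)\ge c_\pi(\omega)/2>0$. Let $\nu_\omega$ be the law of the segment generated by $\psi_\omega$, conditioned on its having type $\omega$.

**Step 1: a single history.** Fix $\tau\in\mathcal H_h$ whose segment types $\omega_{ij}$ are all heavy. Draw independent segments $E_{ij}\sim\nu_{\omega_{ij}}$. For a path $p$, let $E_p\in\mathcal H_h$ be the concatenation of its segments. The type of a one-step segment determines that segment, so $E_{p^\circ}=\tau$. By Property 1, $E_p$ has the same label as $\tau$ at every node of $p$.

In any model,
$$\sigma_h=\Lambda_{h-1}\cdots\Lambda_1\sigma_1+\sum_{t<h}\Lambda_{h-1}\cdots\Lambda_{t+1}f_t(s_t,a_t,y_t).$$
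If $(i,j)\in p$, the terms with $i\le t<j$ depend only on $E_{ij}$ and on the state at step $i$. That state is the same for all paths through $i$. Consequently,
$$v(p)=\big(\sigma_{\theta^*}(E_p),\sigma_\theta(E_p)\big)$$
is a path system in $\Omega\times\Omega$.

All the histories $E_p$ end with the same label. The first component of $v$ therefore has diameter at most $w$, and $\mathrm{err}(E_p)=|F(v(p))|$ for a single residual $F$. Applying rigidity and averaging over the segments gives
$$\mathrm{err}(\tau)\le\epsilon+C\sum_{|p|\le D}\mathbb E[\mathrm{err}(E_p)].\tag{4}$$

**Step 2: averaging over histories.** Fix a path $p$ with $q\le D$ edges. The expectation in (4) depends on $\tau$ only through its types $\boldsymbol\omega=(\omega_1,\dots,\omega_q)$ along $p$. Denote it by $\Phi(\boldsymbol\omega)$. Conditioning on one segment at a time,
$$\bar{\mathbb P}^\pi(\boldsymbol\omega)\le\prod_jc_\pi(\omega_j)\le2^D\prod_jc_{\psi_{\omega_j}}(\omega_j).$$
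Let $\chi(\boldsymbol\omega)$ be the splice that runs $\psi_{\omega_1},\dots,\psi_{\omega_q}$ along $p$. A restart ignores the history before its launch, and the rounded model is Markov in the label. Therefore
$$\Phi(\boldsymbol\omega)\prod_jc_{\psi_{\omega_j}}(\omega_j)=\bar{\mathbb E}^{\chi(\boldsymbol\omega)}\big[\mathrm{err}\cdot\mathbb 1\{\text{the types along }p\text{ are }\boldsymbol\omega\}\big].$$
For a fixed splice, these events are disjoint for distinct $\boldsymbol\omega$. Summing over $\boldsymbol\omega$ and $p$, and using $\mathrm{err}\le1$ on the remaining histories, we obtain
$$\bar{\mathbb E}^\pi[\mathrm{err}]\le\epsilon+Z_w\zeta+2^DC\sum_\chi\bar{\mathbb E}^\chi[\mathrm{err}].$$
Applying Property 3 to both sides completes the proof. ∎

## D. Rigidity

### D.1. Logistic Links – Proof of Lemma 5.2

**Lemma D.1.** *Consider a defect system on $h\le H$ nodes. Let $G(u)=\sum_{\nu=1}^k\beta_\nu e^{\lambda_\nu(u)}$, where $k\ge1$ and the $\lambda_\nu$ are linear forms with $|\lambda_\nu(d_{ij})|\le4B$ for all $i,j$. For a node $a$, let $\eta$ be the maximum of $|G(d(p))|$ over paths from $a$ to $h$ with at most $2k-1$ edges. Then $|G(0)|\le(3He^{4B})^k\eta$.*

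*Proof.* We induct on $k$. The case $a=h$ is trivial. Otherwise, for $a\le t<h$, put
$$G_t(u)=e^{-\lambda_k(d_{at})}G(d_{at}+u)-e^{-\lambda_k(d_{a,t+1})}G(d_{a,t+1}+u).$$
Telescoping gives
$$G(0)=e^{-\lambda_k(d_{ah})}G(d_{ah})+\sum_{t=a}^{h-1}G_t(0).$$
The first term has absolute value at most $e^{4B}\eta$. The $k$-th exponential cancels in $G_t$. If $k=1$, then $G_t\equiv0$ and we are done.

If $k>1$, let $p$ be a path from $t+1$ to $h$ with at most $2k-3$ edges. Prefixing $p$ with $a\to t\to t+1$, or with $a\to t+1$, gives paths with at most $2k-1$ edges. Their defects are $d_{at}+d(p)$ and $d_{a,t+1}+d(p)$. Thus $|G_t(d(p))|\le2e^{4B}\eta$. The induction hypothesis yields $|G_t(0)|\le2e^{4B}(3He^{4B})^{k-1}\eta$, and summing over $t$ proves the claim. ∎

A logistic residual equals
$$F(\sigma,\sigma')=\frac{\sum_{x,x'}(\mu'_{x'}-\mu_x)\,e^{\sigma_x+\sigma'_{x'}}}{\sum_{x,x'}e^{\sigma_x+\sigma'_{x'}}}.$$
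Its denominator lies in $[1,M_2e^{2B}]$. Each $d_{ij}$ is a difference of two path values, so its coordinates are at most $2B$ in absolute value. Apply Lemma D.1 with $a=1$ and $k=M_2$ to the numerator evaluated at $v(p^\circ)+u$. This proves Lemma 5.2. ∎

### D.2. Zero Sets of Analytic Families

Below, *definable* means definable in $\mathbb R_{\mathrm{an}}$, that is, globally subanalytic. Definable sets are closed under Boolean operations and projections. A function that is analytic near a compact semialgebraic set has a definable restriction to that set. We use two published facts.

**Analytic cell decomposition** (van den Dries, 1986; van den Dries & Miller, 1996). For every definable family $(X_\alpha)$, there are finitely many definable families $(X^i_\alpha)$ such that, for each $\alpha$, the nonempty sets $X^i_\alpha$ partition $X_\alpha$ and are connected analytic submanifolds. A definable subset with empty interior in such a manifold has smaller dimension.

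**Łojasiewicz inequality** (Bierstone & Milman, 1988, Theorem 6.4). Let $\varphi_1,\varphi_2$ be continuous definable functions on a compact definable set, such that $\varphi_1$ vanishes wherever $\varphi_2$ does. Then $|\varphi_1|\le C_0|\varphi_2|^\beta$ for some $C_0,\beta>0$.

In this subsection and the next, $\mathbb B_r$ is the closed ball of radius $r$ in $\mathbb R^n$, the set $\mathcal K$ is compact and semialgebraic, and $\Gamma(\lambda,u)$ is analytic near $\mathcal K\times\mathbb B_r$.

**Lemma D.2 (Bounded Chains).** *Let $N_\lambda=\{u\in\mathbb B_r:\Gamma(\lambda,u)=0\}$. There is an integer $J\ge1$ such that every chain*
$$\mathbb B_r\supseteq N_{\lambda_1}\supseteq N_{\lambda_1}\cap N_{\lambda_2}\supseteq\cdots$$
*has fewer than $J$ strict inclusions.*

*Proof.* We prove a uniform bound for chains that start from any member of a definable family $X_\alpha\subseteq\mathbb B_r$. The proof is by induction on the largest dimension of a member, and a family of empty sets is the base case.

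Decompose the family into cells $X^i_\alpha$. Every strict inclusion is strict inside some cell. In a given cell, the first strict inclusion replaces the cell by a proper subset $X^i_\alpha\cap N_\lambda$. By the identity theorem, this subset has empty interior in the cell, and so has smaller dimension. These proper subsets form a definable family indexed by $(\alpha,\lambda)$. The induction hypothesis bounds the number of later strict inclusions in the cell. Summing over $i$ finishes the proof. ∎

For $n\times n$ matrices $\mathbf B_1,\mathbf B_2,\dots$, let $W_0=\{0\}$ and
$$W_k=\{b_1+\dots+b_k:\ \text{each }b_t\text{ is zero or a column of }\mathbf B_t\}.$$

**Lemma D.3 (Sums of Simplices).** *Let $n\ge1$. There are $J,\rho_0,C_0,\beta>0$ such that, for all $\lambda\in\mathcal K$, all $\|\bar u\|\le r/4$, and all $\mathbf B_1,\dots,\mathbf B_J$ with columns of norm at most $\rho_0$,*
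$$|\Gamma(\lambda,0)|\prod_{k=1}^J|\det\mathbf B_k|\le C_0\max_{b\in W_J}|\Gamma(\lambda,\bar u+b)|^\beta.\tag{5}$$

*Proof.* Take $J$ from Lemma D.2 for the family $((\lambda,b),u)\mapsto\Gamma(\lambda,u+b)$, with $\|u\|,\|b\|\le r/2$. On a line segment in $\mathbb B_r$, the function $\Gamma(\lambda,\cdot)$ either vanishes identically or has finitely many zeros. By cell decomposition, a finite number of zeros is at most a constant $N_0\ge1$, independent of $\lambda$ and of the segment. Set $\rho_0=r/(4\max\{J,nN_0\})$.

By the Łojasiewicz inequality, it suffices to show that the left side of (5) vanishes whenever the maximum on the right does. Suppose, then, that all $\mathbf B_k$ are invertible and that $\Gamma(\lambda,\cdot)$ vanishes on $\bar u+W_J$. Define
$$X_k=\{u\in\mathbb B_{r/2}:\Gamma(\lambda,\cdot)\text{ vanishes on }u+W_k\}.$$
These sets decrease in $k$ and all contain $\bar u$. By the choice of $J$, we have $X_{k-1}=X_k$ for some $k\in[J]$.

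Let $u\in X_k$, and let $b$ be a column of $\mathbf B_k$ with $u+b\in\mathbb B_{r/2}$. Since $b+W_{k-1}\subseteq W_k$, we get $u+b\in X_{k-1}=X_k$. Iterating from $\bar u$ shows that $\Gamma(\lambda,\cdot)$ vanishes on the grid
$$\bar u+\mathbf B_k\{0,1,\dots,N_0\}^n\subseteq\mathbb B_{r/2}.$$
Each grid line contains $N_0+1$ zeros. Applying the definition of $N_0$ to one coordinate at a time, the function vanishes on $\bar u+\mathbf B_k[0,N_0]^n$. This set has nonempty interior, so $\Gamma(\lambda,\cdot)\equiv0$ on $\mathbb B_r$. ∎

### D.3. Small Defects

**Lemma D.4 (Local Rigidity).** *There are $D,c\ge1$ and $0<\rho\le r/D$, depending only on $\Gamma$ and its domain, with the following property. For all $\lambda\in\mathcal K$, $H\ge2$ and $\epsilon\in(0,1/2]$, and every defect system on $h\le H$ nodes with all $\|d_{ij}\|\le\rho$,*
$$\max_{|p|\le D}|\Gamma(\lambda,d(p))|\le(\epsilon/H)^c\quad\Longrightarrow\quad|\Gamma(\lambda,0)|\le\epsilon .$$

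*Proof.* We induct on $n$. For $n=0$, all defects vanish and we take $D=c=1$.

Let $n\ge1$. Consider the family
$$\Gamma'\big((\lambda,\bar u,L),u\big)=\Gamma(\lambda,\bar u+Lu),$$
where $\|\bar u\|\le r/2$, the matrix $L\in\mathbb R^{n\times(n-1)}$ has orthonormal columns, and $u\in\mathbb R^{n-1}$ has norm at most $r/2$. Let $D',c',\rho'$ be its constants from the induction hypothesis. Take $J,\rho_0,C_0,\beta$ from Lemma D.3, and let $\ell_0\ge1$ be a Lipschitz constant of $\Gamma$ in $u$. Set
$$D=J(D'+4)+1,\qquad\rho=\min\{\rho',\rho_0/5,r/(4D)\},$$
$$\epsilon_0=\epsilon,\qquad\epsilon_{k+1}=\tfrac12(\epsilon_k/H)^{c'},\qquad\iota=\frac{\epsilon_J}{2\ell_0D'H}.$$
Write $\eta=\max_{|p|\le D}|\Gamma(\lambda,d(p))|$. Both $\epsilon_J$ and $\iota$ are at least fixed powers of $\epsilon/H\le1/4$. We can therefore choose $c$, independently of $\epsilon$ and $H$, so that $\eta\le(\epsilon/H)^c$ implies
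$$\eta\le\epsilon_J\qquad\text{and}\qquad C_0\eta^\beta\le\epsilon\,\iota^{nJ}.\tag{6}$$

Call an interval $[a,b]$ *thin* if there is a hyperplane $V$ through the origin such that $d(p)-d_{ab}$ is within distance $\iota$ of $V$ for every path $p$ across $[a,b]$ with at most four edges. Otherwise call it *thick*. Intervals with a single node are thin. Let $a_0=1$, and let $a_k$ be the least $b$ such that $[a_{k-1},b]$ is thick, as long as such a $b$ exists.

**Case 1: $a_J$ exists.** In each interval $[a_{k-1},a_k]$, $k\in[J]$, thickness lets us choose $n$ vectors of the form $d(p)-d_{a_{k-1}a_k}$ with $|p|\le4$, each at distance more than $\iota$ from the span of the previous ones. They form a matrix $\mathbf B_k$ with $|\det\mathbf B_k|\ge\iota^n$ and columns of norm at most $5\rho\le\rho_0$. Put
$$\bar u=\sum_{k=1}^Jd_{a_{k-1}a_k}+d_{a_Jh},$$
so that $\|\bar u\|\le r/4$. Every point of $\bar u+W_J$ is the defect of a path with at most $4J+1\le D$ edges. By (5) and (6), $|\Gamma(\lambda,0)|\le\epsilon$.

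**Case 2: the sequence ends at $a_{q-1}$, with $q\le J$.** The intervals $I_k=[a_{k-1},a_k-1]$ for $k<q$, and $I_q=[a_{q-1},h]$, are thin. Consecutive intervals are joined by a unit edge.

We first note that in a thin interval $[a,b]$, every defect is within distance $2H\iota$ of its hyperplane. Indeed,
$$d_{ij}=\sum_{t=i+1}^{j-1}(d_{i,t+1}-d_{it}).$$
Each summand is the difference between the defects of $a\to i\to t+1\to b$ and $a\to i\to t\to t+1\to b$, with repeated nodes deleted. Both paths have at most four edges, so the summand is within $2\iota$ of the hyperplane.

We now show, by downward induction on $k=q,\dots,0$, that
$$\big|\Gamma\big(\lambda,\,d(p_1)+\dots+d(p_k)\big)\big|\le\epsilon_k\tag{7}$$
whenever each $p_t$ is a path across $I_t$ with at most $D'$ edges. For $k=q$, the joined path has at most $q(D'+1)\le D$ edges, and $\eta\le\epsilon_J\le\epsilon_q$.

Assume (7) for some $k\ge1$. Fix $p_1,\dots,p_{k-1}$, and let $\bar u$ be their total defect, so that $\|\bar u\|\le r/4$. Let the columns of $L$ be an orthonormal basis of the hyperplane of $I_k$. The vectors $L^\top d_{ij}$ form a defect system on $I_k$ with norms at most $\rho'$. For every path $p$ across $I_k$ with at most $D'$ edges,
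$$\big|\Gamma\big(\lambda,\bar u+LL^\top d(p)\big)\big|\le\epsilon_k+2\ell_0D'H\iota\le2\epsilon_k=(\epsilon_{k-1}/H)^{c'}.$$
The lemma for $\Gamma'$ gives $|\Gamma(\lambda,\bar u)|\le\epsilon_{k-1}$, which is (7) for $k-1$. The case $k=0$ is the desired conclusion. ∎

### D.4. Analytic Links – Proof of Theorem 5.3

Residuals $F_\lambda$ are jointly analytic in their argument and in $\lambda=(\mu,\mu',\xi,\xi')$. By compactness, for some $r>0$ the function
$$\Gamma\big((\lambda,\bar u),u\big)=F_\lambda(\bar u+u),\qquad\bar u\in\Omega\times\Omega,\quad\|u\|\le r,$$
satisfies the assumptions of Lemma D.4 with $n=2m$. Let $D_0,c_1,\rho$ be the resulting constants.

Given a path system, let $a_0=1$. Let $a_k$ be the least $b$ such that $[a_{k-1},b]$ contains an edge with defect of norm greater than $\rho$. Suppose this sequence ends at $a_{q-1}$. It provides $q-1$ non-overlapping edges with large defects.

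Any sum of a subset of these defects is a difference of two path values, so it has norm at most $4R$. Summing the positive and the negative entries of each coordinate separately shows that their $\ell_1$ norms add up to at most $8nR$. Therefore
$$q\le q_0:=\lceil8nR/\rho\rceil+1.$$
Define $I_1,\dots,I_q$ as in Case 2 above. All defects inside these intervals have norm at most $\rho$.

Set $D=q_0(D_0+1)$, $\epsilon_0=\epsilon$ and $\epsilon_{k+1}=(\epsilon_k/H)^{c_1}$. Suppose that $|F(v(p))|\le\epsilon_{q_0}$ whenever $|p|\le D$. We claim that
$$\big|F\big(v(p^\circ)+d(p_1)+\dots+d(p_k)\big)\big|\le\epsilon_k$$
for $k=q,\dots,0$ and all paths $p_t$ across $I_t$ with at most $D_0$ edges. For $k=q$, this follows from the supposition. To pass from $k$ to $k-1$, apply Lemma D.4 on $I_k$ with $\bar u=v(p^\circ)+\sum_{t<k}d(p_t)$. This point is a path value, so it lies in $\Omega\times\Omega$.

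Taking $k=0$ gives $|F(v(p^\circ))|\le\epsilon$. If the supposition fails, we use $|F|\le1$ instead. In both cases,
$$|F(v(p^\circ))|\le\epsilon+\epsilon_{q_0}^{-1}\max_{|p|\le D}|F(v(p))|.$$
Since $\epsilon_{q_0}^{-1}$ is at most a fixed power of $H/\epsilon$, the theorem follows. ∎

### D.5. Smooth Scalar Links

**Lemma D.5.** *If the function $\phi$ of Theorem 6.1 has no flat point, there are constants $D,c$ such that its link is $(D,(H/\epsilon)^c,(\epsilon/H)^c,\epsilon)$-rigid for all $H\ge2$ and $\epsilon\in(0,1/2]$.*

*Proof.* By compactness, there are $J,r,c_\phi>0$ such that every $\bar u\in\Omega$ has an index $j\in[J]$ with $|\phi^{(j)}|\ge c_\phi$ on $\Omega\cap[\bar u-r,\bar u+r]$.

Write $v=(v^*,v')$ and freeze the first argument of the residual:
$$G(\sigma')=F(v^*(p^\circ),\sigma')=\beta_0+\beta_1\phi(\sigma'),\qquad|\beta_1|\le1 .$$
Let $b_1,\dots,b_J$ be scalars with $|b_k|\le\min\{1,r/J\}$ and $\bar u+W_J\subseteq\Omega$. Let $\eta$ be the maximum of $|G|$ on $\bar u+W_J$. By the mean value theorem, the $j$-fold difference of $G$ at $\bar u$ with steps $b_1,\dots,b_j$ equals $\beta_1b_1\cdots b_j\,\phi^{(j)}(u')$ for some $u'\in\Omega$ within distance $r$ of $\bar u$. This difference is at most $2^J\eta$ in absolute value. Since $\sup_\Omega|G|\le\eta+|\beta_1|$, we obtain
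$$\sup_\Omega|G|\cdot\prod_{k=1}^J|b_k|\le(1+2^J/c_\phi)\,\eta .$$

This is inequality (5) with $n=1$ and $\beta=1$. For $n=1$, the arguments of Appendices D.3 and D.4 use only that inequality and Lipschitz continuity, and they evaluate the function only at path values. They therefore apply to $G$ and $v'$. We obtain constants $D,c_2$ such that $|G(v'(p^\circ))|\le\epsilon$ whenever $|G(v'(p))|\le\eta_0:=(\epsilon/H)^{c_2}$ for all $|p|\le D$.

Finally, $|G(v'(p))-F(v(p))|\le\ell w$ for every $p$, and the two terms agree at $p^\circ$. Rigidity follows with $w=\eta_0/(2\ell)$ and $C=2/\eta_0$. ∎

## E. Lower Bounds

All instances have a single state, $\mathcal Y=\{0,1\}$, horizon $H=n+1$, and an unknown key $b\in\mathcal A^n$. The first $n$ observations equal $0$ under every context, and the only reward is $y_H$. A policy is thus, in effect, a distribution over sequences of $n$ actions.

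### E.1. Additive Locks

Let $\mathcal A=[n]$ and fix $\sigma^{(0)},\sigma^{(1)}\in\Omega$. Take
$$\sigma_1=\sigma^{(0)},\qquad\Lambda_t=I,\qquad f_t(a)=\mathbb 1\{a=b_t\}\,\frac{\sigma^{(1)}-\sigma^{(0)}}{n}.$$
The statistic stays in $\Omega$. The mean reward is a function $\mu(v)$ of the fraction $v$ of actions that match the key.

**Lemma E.1.** *Suppose that $\mu:[0,1]\to[1/4,3/4]$ satisfies $\Delta:=\mu(1)-\mu(0)>0$ and $|\mu(v)-\mu(0)|\le cv^k$ for an integer $k\ge1$. Any algorithm that finds a $\Delta/2$-optimal policy with probability at least $2/3$ for every key needs $\Omega(n^{2k})$ episodes. The implied constant depends only on $c,k,\Delta$.*

*Proof.* Draw $b$ uniformly. For any fixed action sequence, $nv$ is binomial with parameters $(n,1/n)$. Its factorial moments are at most $1$, so $\mathbb E_b[v^j]\le(j/n)^j$.

Let $\mathbb P_b$ be the law of $T$ episodes under key $b$. Let $\mathbb P_0$ be their law when the mean reward is always $\mu(0)$. By the chain rule, and since the KL divergence is at most the $\chi^2$ divergence,
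$$\mathbb E_b\,\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\tfrac{16}3\,Tc^2(2k/n)^{2k}.$$
Under $\mathbb P_0$, the output policy is independent of $b$. By Markov's inequality, its value under key $b$ reaches $\mu(0)+\Delta/2$ with probability at most $(2c/\Delta)(k/n)^k$. Pinsker's and Jensen's inequalities now give
$$\tfrac23\le\frac{2c}\Delta\Big(\frac kn\Big)^k+\sqrt{\tfrac83\,Tc^2(2k/n)^{2k}} .$$
The first term tends to zero as $n$ grows, so $T=\Omega(n^{2k})$. ∎

**Proof of Theorem 6.1.** A constant $\phi$ is analytic, so Theorem 4.1 applies. If $\phi$ has no flat point, polynomial learnability follows from Lemma D.5, Proposition 5.6 and the count in Appendix B.4.

Otherwise, let $\sigma^{(0)}$ be a flat point and choose $\sigma^{(1)}$ with $\phi(\sigma^{(1)})\ne\phi(\sigma^{(0)})$. Give the two contexts mean rewards $1/4$ and $3/4$, ordered so that $\Delta>0$. By Taylor's theorem, Lemma E.1 applies for every $k$, with the same $\Delta$. A $\Delta/(4H)$-accurate model yields a $\Delta/2$-optimal policy, so the link is not polynomially learnable. ∎

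**Proof of Theorem 6.2(1).** Label the contexts $0,\dots,M$, with context $0$ as the reference. Take $\sigma^{(0)}_x=\log\binom Mx$ and $\sigma^{(1)}_x=\sigma^{(0)}_x+x$. Both points lie in $[-2M,2M]^M$. The last context is binomial with parameters $(M,\,e^v/(1+e^v))$. Give context $x$ the mean reward $\frac12+\frac14(-1)^{M-x}$. Then
$$\mu(v)=\tfrac12+\tfrac14\tanh^M(v/2).$$
Lemma E.1 applies with $k=M$ and $\Delta\ge3^{-M}/4$, and gives $\Omega_M(n^{2M})=\Omega_M((HA)^M)$. ∎

### E.2. Non-Additive Locks

**Proof of Theorem 6.2(2) and (3).** Let $A=2$. Label the contexts $\pm1$, so that $\mathbb E[x|\sigma]=\tanh(\sigma/2)$, and let $y_H=\mathbb 1\{x_H=1\}$.

For (2), take $e^B=2n+1$, $\sigma_1=B$, $\Lambda_t=0$ and $f_t(a,x)=Bx\,\mathbb 1\{a=b_t\}$. If the key is played, then
$$\mathbb E[x_H]=\tanh^{n+1}(B/2)=\Big(\frac n{n+1}\Big)^{n+1}\ge\frac14 .$$
After any wrong action, all later contexts have mean zero.

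For (3), take $\sigma_1=1$, $f_t=0$ and $\Lambda_t(a)=\mathbb 1\{a=b_t\}$. Then $\mathbb E[x_H]=\tanh(1/2)>1/4$ if the key is played, and $\mathbb E[x_H]=0$ otherwise.

In both instances, the key earns mean reward at least $5/8$, and every other sequence earns a fair coin. Draw $b$ uniformly, and couple the interaction with one in which every sequence earns a fair coin. Over $T$ episodes, the two interactions differ only if the key is played, which has probability at most $T2^{-n}$. A $\frac1{16}$-optimal policy must play the key with probability at least $1/2$, and a fixed policy does so for at most two keys. The success probability is therefore at most $(T+2)2^{-n}$, which forces $T=\Omega(2^H)$. ∎
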